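Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Unified analysis of accelerated methods for variational inequalities: optimal rates between minimization and the general monotone case

**Abstract.** The unified theorem of Beznosikov, Gasnikov, Zainullina, Maslovskii and Pasechnyuk assigns the same rate to every monotone operator, even to a gradient. We prove a sharper theorem for the same stochastic estimators. Its rate depends on the curl $\chi$ of the operator, that is, on the size of the skew-symmetric part of its Jacobian. In the deterministic strongly monotone case, the factor $L/\mu$ becomes $\sqrt{L/\mu}+\sqrt{L\chi}/\mu$. For a sum of $M$ operators, $\sqrt M L/\mu$ becomes $M^{3/4}\sqrt{L/\mu}+\min\{M^{3/4}\sqrt{L\chi},\sqrt M L\}/\mu$. The monotone case improves in the same way. The operator may be nonlinear, and no decomposition into a gradient and a remainder is required. For smooth finite sums we prove a matching lower bound for all randomized algorithms.

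**Keywords:** stochastic variational inequalities, acceleration, variance reduction, quantization, lower bounds.

## 1. Introduction

We study the variational inequality (VI)
$$
\text{find } z^*\in\mathcal Z \quad\text{with}\quad \langle F(z^*),z-z^*\rangle+h(z)-h(z^*)\ge 0\quad\text{for all } z\in\mathcal Z. \tag{1}
$$
Here $\mathcal Z\subseteq\mathbb R^d$ is closed and convex, $F$ is monotone, and $h$ is proper, closed and convex. We include the indicator of $\mathcal Z$ in $h$, so that (1) reads $0\in F(z^*)+\partial h(z^*)$.

For a continuously differentiable operator, the quantity
$$
\chi=\sup_z \tfrac12\|\nabla F(z)-\nabla F(z)^\top\|
$$
measures how far $F$ is from being a gradient. We call it the *curl*. It never exceeds the Lipschitz constant $L$, and it can be much smaller.

**Minimization.** If $F=\nabla f$, then $\chi=0$.

**Saddle point problems.** If $F=(\nabla_xf,-\nabla_yf)$, then $\chi=\sup\|\nabla^2_{xy}f\|$. Curvature in $x$ alone or in $y$ alone contributes to $L$ but not to $\chi$.

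**Penalized problems.** Adding the gradient of a convex penalty may increase $L$, but it leaves $\chi$ unchanged. The consensus penalty of personalized federated learning, considered in [1], is an example.

Exact values of $F$ are often expensive, for instance when
$$
F=\frac1M\sum_{i=1}^M F_i. \tag{2}
$$
One then evaluates $F$ at an occasional *snapshot* $w$ and uses cheap unbiased estimates in between. These come from sampling a summand, sampling a coordinate, or quantizing.

### 1.1. The extragradient bound

Theorem 1 of [1] treats all these estimators at once, within the extragradient scheme of [2]. Suppose that the variance at $z$ is at most $\delta^2\|z-w\|^2+\sigma^2$ and that the snapshot is renewed once in $n$ iterations. In the applications given in [1], the optimization term of the complexity is
$$
N_0(\mu)\log\frac{R^2}{\varepsilon}\quad\text{or}\quad N_0\Big(\frac{\varepsilon}{\Omega^2}\Big),
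\qquad N_0(m)=n+\frac{\sqrt n\,(L+\delta)}{m}. \tag{3}
$$
The first expression is for the squared distance in the $\mu$-strongly monotone case, and the second is for the gap in the monotone case. The numbers $R$ and $\Omega$ are initial distances, defined in Section 2.2.

### 1.2. Between minimization and VIs

- **General monotone operators.** The worst-case rate for finite sums is known to be optimal [2, 3]. For particular estimators, later work separates the Lipschitz constant from the variance constant [4, 5]. The bound $\widetilde O(M+\sqrt M LR/\varepsilon)$ for the residual is proved in [6]; see [7] for the optimal complexity of this problem. These are worst-case bounds over all monotone operators.

- **Gradients.** For a convex average of possibly nonconvex functions, the optimal factor is $M+M^{3/4}\sqrt{L/\mu}$ [8, 9]. The upper bound relies on an objective function.

- **Operators with a known splitting.** If $F=\nabla f+H$ and the two parts can be evaluated separately, the gradient part can be accelerated [10], also for finite-sum minimax problems [11]. This oracle is stronger than an oracle for $F$.

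- **Operators without a splitting.** Azizian et al. [12] obtain acceleration from the shape of the spectrum of the Jacobian. For nonlinear operators their guarantees are local. The closest global result we know is due to Wang and Li [13]. For deterministic saddle point problems with equal strong convexity constants, it gives $\sqrt{L/\mu}+\sqrt{L\chi}/\mu$ with additional logarithmic factors. Their method minimizes over the two blocks of variables separately, which is not possible for a general VI.

### 1.3. Contribution

Put
$$
q(\ell,m)=1+\sqrt{\frac{\ell}{m}}+\frac{\sqrt{\ell\min\{\chi,\ell\}}}{m},
\qquad
N(m)=q(L,m)+n\,q\Big(\frac{\delta}{\sqrt n},m\Big). \tag{4}
$$

- **A sharper unified theorem.** Theorem 1 replaces $N_0$ in (3) by $N$, with no additional logarithms and with noise terms of the same order. Always $N(m)=O(n+(L+\sqrt n\,\delta)/m)=O(N_0(m))$. For small curl the gain is polynomial.

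- **Optimality.** Theorem 2 shows that, for ill-conditioned smooth finite sums, the joint dependence on $L,\chi,\delta,\mu,M$ and $\varepsilon$ is optimal among all randomized algorithms. It also shows that the rate $\sqrt{L/\mu}+\chi/\mu$, which a known splitting allows for affine operators, is impossible without the splitting.

- **Accelerated methods.** We obtain accelerated methods with variance reduction, importance sampling, coordinate sampling and quantization. To our knowledge, the dependence on $\chi$ is new for general nonlinear VIs even with exact evaluations.

## 2. Results

The norm is Euclidean and $\Pi$ is the projection onto $\mathcal Z$. Constants in $O(\cdot)$ are absolute.

### 2.1. Assumptions

**Assumption 1.** Problem (1) has a solution $z^*$, and one of the following holds.

**(SM)** $F$ is $\mu_F$-strongly monotone on $\mathcal Z$ and $h$ is $\mu_h$-strongly convex, where $\mu_F,\mu_h\ge0$ and $\mu=\mu_F+\mu_h>0$.

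**(M)** $F$ is monotone on $\mathcal Z$.

**Assumption 2.** For all $z,z'\in\mathcal Z$,
$$
\|F(z)-F(z')\|^2\le L^2\|z-z'\|^2+D^2. \tag{5}
$$
After taking a snapshot at $w\in\mathcal Z$, one can draw at any $z\in\mathcal Z$ an estimate $g$ such that, conditionally on the past,
$$
\mathbb E g=F(z),\qquad \mathbb E\|g-F(z)\|^2\le\delta^2\|z-w\|^2+\sigma^2. \tag{6}
$$

Condition (5) is Assumption 3 of [1]. Condition (6) consists of the first and last conditions of Assumption 2 of [1], with $E=\delta^2$ and $D_3=\sigma^2$. We do not need the other two conditions, which concern the extrapolation direction of that method. We write $\Sigma^2=D^2+\sigma^2$.

Next we define the curl without derivatives. For $x,y\in\mathcal Z$ let
$$
I(x,y)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt .
$$
The integrand is nondecreasing. Hence the integral exists, $I(x,y)=-I(y,x)$, and $I(x,y)\le\langle F(y),y-x\rangle$.

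**Definition 1.** The operator $F$ has *curl at most* $\chi\in[0,\infty]$ if, for all $x,y,z\in\mathcal Z$,
$$
|I(x,y)+I(y,z)+I(z,x)|\le 2\chi\operatorname{area}(x,y,z), \tag{7}
$$
where the area is that of the triangle. The value $\chi=\infty$ imposes no condition.

For $C^1$ operators, Green's formula gives (7) with the constant from Section 1.

### 2.2. The unified theorem

Let $x_0$ be the starting point and let $R\ge\|x_0-z^*\|$. For a compact set $\mathcal C\subseteq\mathcal Z$ containing $z^*$, put
$$
\operatorname{Gap}(z)=\sup_{u\in\mathcal C}\big[\langle F(u),z-u\rangle+h(z)-h(u)\big],
\qquad \Omega\ge\max_{u\in\mathcal C}\|x_0-u\|.
$$

**Theorem 1.** *Let Assumption 2 hold, let $F$ have curl at most $\chi\in[0,\infty]$, and let $n\ge1$. There is a method that uses $O(K)$ estimates, proximal steps and projections, and $O(K/n)$ snapshots, and returns a point $\hat z$ with the following guarantees.*

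- *Under (SM), for $\varepsilon\le R^2$, we have $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ with*
$$
K=N(\mu)\log\frac{2R^2}{\varepsilon}+\frac{\Sigma^2}{\mu^2\varepsilon}.
$$
- *Under (M), we have $\mathbb E\operatorname{Gap}(\hat z)\le\varepsilon$ with*
$$
K=N\Big(\frac{\varepsilon}{\Omega^2}\Big)+\frac{\Sigma^2\Omega^2}{\varepsilon^2}.
$$
- *Under (M), if $\Sigma=0$ and $\varepsilon\le LR$, we have $\mathbb E\operatorname{dist}^2\big(0,F(\hat z)+\partial h(\hat z)\big)\le\varepsilon^2$ with*
$$
K=N\Big(\frac\varepsilon R\Big)+n\log\frac{2LR}{\varepsilon}.
$$

Accelerated methods normally use function values. We replace them by cyclic monotonicity [14], which holds up to an error proportional to $\chi$. This allows acceleration until the effective step size reaches order $1/\chi$. The accelerated run is then used as a single step of a non-accelerated method.

To combine runs in this way without logarithmic losses, we need a guarantee that has the same form for one step and for a whole run.

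**Definition 2.** A *step* is a randomized procedure that takes a center $x\in\mathbb R^d$ and returns a vector $v$ and a finitely supported probability measure $\nu$ on pairs $(z,a)$ with $a\in F(z)+\partial h(z)$. We write $\bar z=\int z\,d\nu$ and $\bar a=\int a\,d\nu$, and we require $\mathbb E(v-\bar a)=0$.

Let $\ell>0$, $c\in(0,1]$, and let $\psi\ge0$ be a function. The step has *type* $(\ell,c,\psi)$ if, for every $x$,
$$
\mathbb E\Big[\int\langle a,z-x\rangle\,d\nu+\frac{\|v\|^2+\|v-\bar a\|^2}{\ell}+c\ell\int\|z-x\|^2d\nu\Big]
\le\frac1\ell\,\mathbb E\int\psi(z)\,d\nu . \tag{8}
$$

Here $1/\ell$ is the effective step size and $\psi$ measures the noise. Only $v$ and $\bar z$ are computed. The measure $\nu$ is an accuracy certificate in the sense of [15], and (8) is a stochastic, averaged form of the relative error condition of [16].

Directly from (8),
$$
\text{type }(\ell,c,\psi)\ \text{ implies type }\ (s\ell,\ c/s,\ s\psi)\quad\text{for every } s\ge1. \tag{9}
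$$
All random vectors below have finite second moments, by (5), (6) and induction.

**Lemma 1.** *Let $\chi<\infty$ and $a_i\in F(z_i)+\partial h(z_i)$ for $i=1,\dots,k$. Put $z_0=z_k$. Then, for every $o\in\mathcal Z$,*
$$
\sum_{i=1}^k\langle a_i,z_i-z_{i-1}\rangle\ge-2\chi\sum_{i=1}^k\operatorname{area}(o,z_{i-1},z_i).
$$

**Proof.** Let $f(z)=I(o,z)+h(z)$. Monotonicity, convexity of $h$, and (7) give
$$
\begin{aligned}
\langle a_i,z_i-z_{i-1}\rangle&\ge I(z_{i-1},z_i)+h(z_i)-h(z_{i-1})\\
&\ge f(z_i)-f(z_{i-1})-2\chi\operatorname{area}(o,z_{i-1},z_i).
\end{aligned}
$$
Sum over $i$. ∎

The elementary step is a stochastic version of Tseng's step [17].

**Lemma 2.** *Fix a snapshot $w$ and a positive $\ell\ge7\max\{L,\delta\}$. Given $x$, draw an estimate $g$ at $\Pi x$ and set $z=\operatorname{prox}_{2h/\ell}(x-2g/\ell)$. Then draw an estimate $g'$ at $z$ and put*
$$
\zeta=\tfrac\ell2(x-z)-g,\qquad a=F(z)+\zeta,\qquad v=g'+\zeta .
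$$
*With $\nu$ the point mass at $(z,a)$, this is a step of type $(\ell,\ 1/8,\ 4\Sigma^2+6\delta^2\|\cdot-w\|^2)$.*

**Proof.** We have $\zeta\in\partial h(z)$. The vector $v-a=g'-F(z)$ has mean zero conditionally on $g$, so $\mathbb E\|v\|^2=\mathbb E\|a\|^2+\mathbb E\|v-a\|^2$. Since $F(z)-g=a+\frac\ell2(z-x)$,
$$
\langle a,z-x\rangle+\frac{\|a\|^2}{\ell}+\frac\ell4\|z-x\|^2=\frac{\|F(z)-g\|^2}{\ell}.
$$
Also $\|z-\Pi x\|\le\|z-x\|$, and hence $\|\Pi x-w\|^2\le2\|z-x\|^2+2\|z-w\|^2$. By (5) and (6),
$$
\mathbb E\big[\|F(z)-g\|^2+2\|v-a\|^2\big]\le\mathbb E\big[(2L^2+4\delta^2)\|z-x\|^2+4\Sigma^2+6\delta^2\|z-w\|^2\big].
$$
As $2L^2+4\delta^2\le\ell^2/8$, these relations give (8). ∎

The next procedure makes a long step out of short ones. It combines dual averaging [18] with the coupling of accelerated proximal methods [19]. The momentum is damped more strongly than usual, as in [20].

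> **Algorithm 1 (long step).**
>
> **Input:** a step of type $(\ell,c,\psi)$, a center $x$, an integer $T\ge1$, and $\beta\in\{0,c/512\}$.
>
> Put $\alpha_t=\dfrac1{1+\beta(t-1)}$, $\ \kappa=\dfrac1{\ell T\alpha_T}$, $\ W=\dfrac{T(T+1)}2$, $\ P_0=0$, $\ p_0=\bar z_0=x$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $y_t=(1-\alpha_t)\bar z_{t-1}+\alpha_tp_{t-1}$.
> 2. Apply the given step at $y_t$, obtaining $v_t$ and $\nu_t$, with means $\bar z_t$ and $\bar a_t$.
> 3. Set $P_t=P_{t-1}+tv_t$ and $p_t=x-\kappa(2-t/T)P_t$.
>
> **Return** $v=P_T/W$ and $\nu=W^{-1}\sum_t t\,\nu_t$.

**Lemma 3.** *Let $G(T)=(1+\beta(T-1))(T+1)/8$ and $\ell'=\ell/G(T)$. Suppose that either $\beta=0$, or $\beta=c/512$ and $\ell'\ge2048\chi/c$. Then Algorithm 1 is a step of type $(\ell',\ c/256,\ 9\psi/T)$.*

**Proof.** Translate so that $x=0$. Write
$$
\xi_t=v_t-\bar a_t,\qquad \Xi=\sum_t t\xi_t,\qquad \Gamma=\sum_t t\int\langle a,z\rangle\,d\nu_t,
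$$
$$
r_t^2=\int\|z-y_t\|^2d\nu_t,\qquad Z_t^2=\int\|z\|^2d\nu_t,\qquad b_t=\|p_{t-1}\|+\frac{r_t}{\alpha_t},\qquad H=\frac1T\sum_tb_t^2 ,
$$
and $Z_0=0$. The $\xi_t$ are martingale differences. Thus $v-\bar a=\Xi/W$ has mean zero and $\mathbb E\|\Xi\|^2=\sum_t t^2\,\mathbb E\|\xi_t\|^2$. Note also that $\kappa W=4/\ell'$.

*Size of the iterates.* Minkowski's inequality gives $Z_t\le(1-\alpha_t)Z_{t-1}+\alpha_tb_t$. By convexity, $Z_t^2\le(1-\alpha_t)Z_{t-1}^2+\alpha_tb_t^2$. Dividing by $\alpha_t$ yields
$$
(1-\beta)Z_t^2+\beta tZ_t^2\le\beta(t-1)Z_{t-1}^2+b_t^2 .
$$
Summing over $t$,
$$
(1-\beta)\sum_tZ_t^2+\beta TZ_T^2\le TH. \tag{10}
$$

*The basic inequality.* Let $\Delta_t=\int\langle a,z-\bar z_{t-1}\rangle\,d\nu_t$. The definition of $y_t$ gives
$$
\Gamma+\beta\sum_t t(t-1)\Delta_t=\sum_t\frac t{\alpha_t}\int\langle a,z-y_t\rangle\,d\nu_t+\sum_t t\langle\bar a_t,p_{t-1}\rangle. \tag{11}
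$$

In expectation, $\bar a_t$ may be replaced by $v_t$ in the last sum. With $\kappa_t=\kappa(2-t/T)\in[\kappa,2\kappa]$, we have
$$
t\langle v_t,p_{t-1}\rangle=\frac{\kappa_{t-1}}2\big(\|P_{t-1}\|^2-\|P_t\|^2+t^2\|v_t\|^2\big).
$$
Sum this identity and use $\kappa_{t-1}-\kappa_t=\kappa/T$ and $\|p_t\|\le2\kappa\|P_t\|$. The result is
$$
\sum_t t\langle v_t,p_{t-1}\rangle\le-\frac\kappa2\|P_T\|^2-\frac1{8\kappa T}\sum_t\|p_{t-1}\|^2+\kappa\sum_t t^2\|v_t\|^2 .
$$

To the first sum on the right of (11), apply (8) conditionally on the past. Since $t\alpha_t$ is nondecreasing and $\alpha_t$ is nonincreasing,
$$
\kappa t^2\le\frac t{\ell\alpha_t}\le\kappa Tt,\qquad \frac{c\ell t}{\alpha_t}\ge\frac c{\kappa T\alpha_t^2}.
$$
The terms with $\|v_t\|^2$ cancel. Using $b_t^2\le2\|p_{t-1}\|^2+2r_t^2/\alpha_t^2$ and $c\le1$, we obtain
$$
\mathbb E\Big[\Gamma+\beta\sum_t t(t-1)\Delta_t\Big]
\le-\mathbb E\Big[\frac\kappa2\|P_T\|^2+\kappa\|\Xi\|^2+\frac{cH}{16\kappa}\Big]+\kappa TW\,\mathbb E\int\psi\,d\nu. \tag{12}
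$$

*The momentum term.* We claim that, for every realization of the run,
$$
-\beta\sum_t t(t-1)\Delta_t\le2\beta\Gamma+\frac\kappa4\big(\|P_T\|^2+\|\Xi\|^2\big)+\frac{cH}{32\kappa}. \tag{13}
$$
This is clear for $\beta=0$, so let $\beta=c/512$.

Fix the run and draw $(z_t,a_t)$ from $\nu_t$, independently for different $t$. Let $o=\Pi0$. For $z,z'\in\mathcal Z$ and any real $\theta$,
$$
\|z-o\|\le\|z\|,\qquad\|o\|\le\|z\|,\qquad 2\operatorname{area}(o,z',z)\le\|z'-o\|\,\|z-o-\theta(z'-o)\|.
$$
For $t\ge2$,
$$
z_t-o-(1-\alpha_t)(z_{t-1}-o)=(z_t-y_t)+\alpha_tp_{t-1}-(1-\alpha_t)(z_{t-1}-\bar z_{t-1})-\alpha_to .
$$
The root mean square of $z_{t-1}-\bar z_{t-1}$ is at most $r_{t-1}$, and $1-\alpha_t\le\alpha_t/\alpha_{t-1}$. By the Cauchy–Schwarz inequality, the mean of $2\operatorname{area}(o,z_{t-1},z_t)$ is therefore at most
$$
\alpha_tZ_{t-1}(b_t+b_{t-1}+Z_{t-1}).
$$
Similarly, the mean of $2\operatorname{area}(o,z_T,z_j)$ is at most $Z_TZ_j$.

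For each $j<T$, apply Lemma 1 to the cycle $z_j,z_{j+1},\dots,z_T$. Average over the draws, multiply by $2\beta j$, and sum over $j$. Then add the inequality $2\beta T\int\langle a,z-\bar z_T\rangle\,d\nu_T\ge0$, which follows from monotonicity of $F+\partial h$ applied to two independent draws from $\nu_T$. Since $\sum_{j<t}2j=t(t-1)$ and $\sum_t t\bar a_t=P_T-\Xi$, this gives
$$
\beta\sum_t t(t-1)\Delta_t+2\beta\Gamma-2\beta\langle P_T-\Xi,\bar z_T\rangle\ge-\chi\mathcal A,
$$
where
$$
\mathcal A=\sum_{t\ge2}\beta t(t-1)\alpha_tZ_{t-1}(b_t+b_{t-1}+Z_{t-1})+2\beta Z_T\sum_j jZ_j .
$$

We have $\beta t(t-1)\alpha_t\le T$. By (10) and the Cauchy–Schwarz inequality,
$$
\mathcal A\le\Big(\frac{2+2\sqrt\beta}{\sqrt{1-\beta}}+\frac1{1-\beta}\Big)T^2H\le4T^2H .
$$
As $\kappa T^2\le8/\ell'$ and $\ell'\ge2048\chi/c$, it follows that $\chi\mathcal A\le cH/(64\kappa)$. Moreover, $\|\bar z_T\|\le Z_T$ and $\beta Z_T^2\le H$, so
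$$
2\beta\|P_T-\Xi\|Z_T\le\frac\kappa8\|P_T-\Xi\|^2+\frac{8\beta^2Z_T^2}\kappa\le\frac\kappa4\big(\|P_T\|^2+\|\Xi\|^2\big)+\frac{cH}{64\kappa}.
$$
This proves (13).

*Conclusion.* Combining (12) and (13),
$$
\mathbb E\Big[(1-2\beta)\Gamma+\frac\kappa4\big(\|P_T\|^2+\|\Xi\|^2\big)+\frac{cH}{32\kappa}\Big]\le\kappa TW\,\mathbb E\int\psi\,d\nu .
$$
Divide by $(1-2\beta)W$ and use
$$
\kappa W=\frac4{\ell'},\qquad\int\|z\|^2d\nu\le\frac{2H}{1-2\beta},\qquad\frac{\kappa T}{1-2\beta}\le\frac9{\ell'T},
$$
where the middle inequality follows from (10). The result is (8) with the stated parameters. ∎

To count calls, define
$$
Q(\ell,m)=\frac\ell m\sqrt{\frac{\chi+m}{\chi+\ell}},
$$
with $Q(\ell,m)=\ell/m$ if $\chi=\infty$. This function is continuous, increasing and unbounded in $\ell$. It satisfies
$$
Q(\ell_0,\ell)\,Q(\ell,m)=Q(\ell_0,m),\qquad Q(\ell,m)\le\frac\ell m\ \text{ for }\ell\ge m,\qquad Q(\ell+m,m)\le q(\ell,m). \tag{14}
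$$
The last inequality follows from $Q(\ell+m,m)^2\le(\ell+m)(\min\{\chi,\ell\}+m)/m^2$.

**Lemma 4.** *Given a step of type $(\ell,c,\psi)$ and $0<m\le\ell$, one can build a step of type $(m,\ c',\ C\psi/Q(\ell,m))$ that calls the given step at most $CQ(\ell,m)$ times. The constants $c'$ and $C$ depend only on $c$.*

**Proof.** In this proof, $\asymp$ hides constants that depend only on $c$.

For $s\ge1$, let $T$ be the least integer with $G(T)\ge s$. Since $G(1)=1/4$ and $G(T)\le2G(T-1)$, we have $G(T)\le2s$. By Lemma 3 and (9), Algorithm 1 then has type $(\ell/s,\ c/512,\ 18\psi/T)$. The choice $\beta=0$ is always allowed and gives $T\asymp s$. The choice $\beta=c/512$ is allowed if $\ell/s\ge4096\chi/c$, and it gives $T\asymp\sqrt s$.

Let $\hat\ell=\min\{\ell,\max\{m,4096\chi/c\}\}$. First pass from $\ell$ to $\hat\ell$ with $\beta=c/512$, omitting this stage if $\hat\ell=\ell$. Then pass from $\hat\ell$ to $m$ with $\beta=0$. The product of the loop lengths is
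$$
\asymp\sqrt{\ell/\hat\ell}\cdot\hat\ell/m\asymp Q(\ell,m),
$$
because $\hat\ell\asymp\min\{\ell,\chi+m\}\asymp m^2Q(\ell,m)^2/\ell$. Up to a constant, $\psi$ is divided by the same product. ∎

We now apply Lemma 4 twice, once between snapshots and once across them. Acceleration across whole variance-reduced epochs is an idea of [8].

**Lemma 5.** *There are absolute constants $c_*,C_*>0$ with the following property. For every $m>0$ and $K\ge N(m)$, there is a step of type $(m,\ c_*,\ C_*\Sigma^2/K)$ that uses $O(K)$ elementary steps and $O(K/n)$ snapshots.*

**Proof.** Let $C_0\ge7$ be an absolute constant, fixed below. Put $\ell=m+C_0\delta/\sqrt n$, and define $\ell_0$ by $Q(\ell_0,m)=C_0K$. By (14) and (4),
$$
Q(\ell,m)\le C_0\,q(\delta/\sqrt n,m)\le C_0K/n,\qquad Q(L+m,m)\le K .
$$
Hence $Q(\ell_0,\ell)\ge n$ and $Q(\ell_0,L+m)\ge C_0$. Using (14) again, $\ell_0\ge n\ell\ge7\delta$ and $\ell_0\ge7L$. So Lemma 2 applies with parameter $\ell_0$.

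For a fixed snapshot $w$, Lemma 4 turns the elementary step into a step of type
$$
\Big(\ell,\ c_1,\ C_1\frac{\Sigma^2+\delta^2\|\cdot-w\|^2}{Q(\ell_0,\ell)}\Big),
$$
where $c_1$ and $C_1$ are absolute and do not depend on $C_0$.

Define an *epoch* with center $x$ as follows: take the snapshot $w=\Pi x$ and apply this step at $x$. Then $\|z-w\|\le\|z-x\|$ for $z\in\mathcal Z$. Choose $C_0^2\ge2C_1/c_1$, so that
$$
\frac{C_1\delta^2}{\ell\,Q(\ell_0,\ell)}\le\frac{C_1\delta^2}{\ell n}\le\frac{c_1\ell}2 .
$$
The term containing $\delta$ is therefore absorbed by the left side of (8). Thus an epoch is a step of type $(\ell,\ c_1/2,\ C_1\Sigma^2/Q(\ell_0,\ell))$.

Apply Lemma 4 to the epoch, with target $m$. The number of epochs is $O(Q(\ell,m))=O(K/n)$. Since $Q(\ell_0,\ell)Q(\ell,m)=C_0K$, the number of elementary steps is $O(K)$ and the final noise parameter is $O(\Sigma^2/K)$. ∎

**Proof of Theorem 1.**

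**Strongly monotone case.** Apply the step of Lemma 5 at $x$, with $m=\mu$ and a budget $K'\ge N(\mu)$. Set $x^+=x-v/\mu$. On the support of $\nu$ we have $\langle a,z-z^*\rangle\ge\mu\|z-z^*\|^2$. By $\mathbb E(v-\bar a)=0$ and (8),
$$
\begin{aligned}
\mathbb E\|x^+-z^*\|^2
&=\|x-z^*\|^2+\frac2\mu\,\mathbb E\int\big(\langle a,z-x\rangle-\langle a,z-z^*\rangle\big)d\nu+\frac{\mathbb E\|v\|^2}{\mu^2}\\
&\le\|x-z^*\|^2-2\,\mathbb E\int\big(c_*\|z-x\|^2+\|z-z^*\|^2\big)d\nu+\frac{2C_*\Sigma^2}{\mu^2K'}\\
&\le(1-c_*)\|x-z^*\|^2+\frac{2C_*\Sigma^2}{\mu^2K'} .
\end{aligned}\tag{15}
$$
Perform $J=\lceil c_*^{-1}\log(2R^2/\varepsilon)\rceil$ such rounds, with budgets
$$
K_j=N(\mu)+\frac{8C_*\Sigma^2}{c_*\mu^2\varepsilon}\Big(1-\frac{c_*}2\Big)^{J-j},\qquad j=1,\dots,J .
$$
Since $1-c_*\le(1-c_*/2)^2$, the final error is at most
$$
\frac\varepsilon2+\frac{c_*\varepsilon}4\sum_{i\ge0}\Big(1-\frac{c_*}2\Big)^i=\varepsilon .
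$$
The sum of the budgets has the stated order.

**Monotone case.** Apply the step of Lemma 5 once at $x_0$, with $m=\varepsilon/\Omega^2$ and budget $K'=N(m)+2C_*\Sigma^2\Omega^2/\varepsilon^2$. Return $\bar z$. By monotonicity and Jensen's inequality,
$$
\operatorname{Gap}(\bar z)\le\max_{u\in\mathcal C}\int\langle a,z-u\rangle\,d\nu\le\int\langle a,z-x_0\rangle\,d\nu+\Omega\|\bar a\| .
$$
Furthermore,
$$
\Omega\|\bar a\|\le\frac{m\Omega^2}2+\frac{\|v\|^2+\|v-\bar a\|^2}m .
$$
Now (8) gives $\mathbb E\operatorname{Gap}(\bar z)\le m\Omega^2/2+C_*\Sigma^2/(mK')\le\varepsilon$.

**Residual.** We use recursive regularization [21, 22]. Let $\mu_j=2^j\varepsilon/(11R)$, and let $J$ be the least index with $\mu_J\ge L$. For $j=0,\dots,J$ put
$$
F^j(z)=F(z)+\sum_{i\le j}\mu_i(z-x_i),
$$
and let $z_j$ solve (1) for $F^j$. Set $F^{-1}=F$ and $z_{-1}=z^*$.

The operator $F^j$ is $\mu_j$-strongly monotone and $(L+2\mu_j)$-Lipschitz, with the same $\chi$ and $\delta$. By (15) with $\Sigma=0$, a constant number of rounds from $x_j$, followed by $\Pi$, produces $x_{j+1}$ with
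$$
\mathbb E\|x_{j+1}-z_j\|^2\le\tfrac1{16}\mathbb E\|x_j-z_j\|^2 .
$$
This stage costs $O(N(\mu_j))$. By (4), the total cost is $O(N(\mu_0)+nJ)$.

Since $\mu_j(x_j-z_j)\in(F^{j-1}+\partial h)(z_j)$, monotonicity gives
$$
\|x_j-z_j\|^2+\|z_j-z_{j-1}\|^2\le\|x_j-z_{j-1}\|^2 .
$$
By induction, each of these three vectors has root mean square at most $4^{-j}R$.

Let $x=x_{J+1}$ and $\eta=1/(3\mu_J)$, and return $\hat z=\operatorname{prox}_{\eta h}(x-\eta F^J(x))$. Then $\|\hat z-z_J\|\le2\|x-z_J\|$, so $\hat z-x_j$ has root mean square at most $3\cdot4^{-j}R$. The vector
$$
\Big[\frac{x-\hat z}\eta-F^J(x)+F^J(\hat z)\Big]-\sum_{j\le J}\mu_j(\hat z-x_j)
$$
lies in $F(\hat z)+\partial h(\hat z)$. The bracket has norm at most $18\mu_J\|x-z_J\|$. Hence the root mean square of this vector is at most $(4.5+6)\mu_0R\le\varepsilon$. ∎

### 2.3. Consequences for particular methods

We now specialize (4) to the estimators of [1].

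- **Bounded variance.** Here $\delta=0$ and $n=1$, and no snapshots are needed. For $\chi\le L$, the monotone complexity is
$$
O\Big(1+\Omega\sqrt{\frac L\varepsilon}+\frac{\sqrt{L\chi}\,\Omega^2}\varepsilon+\frac{\Sigma^2\Omega^2}{\varepsilon^2}\Big).
$$
For deterministic saddle point problems with equal strong convexity constants, Theorem 1 gives the bound of [13] without its additional logarithms.

- **Variance reduction.** Let each $F_i$ in (2) satisfy (5), and let $g=F_i(z)-F_i(w)+F(w)$ with a uniform index $i$. We may take $\delta=L$, $\sigma=D$ and $n=M$. Then
$$
N(m)=O\Big(M+M^{3/4}\sqrt{\frac Lm}+\frac{\min\{M^{3/4}\sqrt{L\chi},\ \sqrt M L\}}m\Big).
$$
At $\chi=0$ this is the optimal rate for minimization [8, 9]. For $\chi\ge L/\sqrt M$ it is the optimal rate for general VIs [2, 3].

- **Importance sampling.** Let $F_i$ be $L_i$-Lipschitz. Sample $i$ with probability $\pi_i$ proportional to $L_i$, and use $g=F(w)+(F_i(z)-F_i(w))/(M\pi_i)$. The preceding bound holds with $L=\frac1M\sum_iL_i$.

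- **Quantization and coordinate sampling.** Let $\mathcal Q$ be unbiased with $\mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2$. A rescaled random coordinate has $\omega=d$. For $g=F(w)+\mathcal Q(F(z)-F(w))$, take $\delta^2=\omega L^2$, $\sigma^2=\omega D^2$ and $n=\omega$. Then $N(m)=O(\omega\,q(L,m))$, whereas $N_0(m)$ is of order $\omega(1+L/m)$. The same constants apply when a sampled difference $F_i(z)-F_i(w)$ is quantized.

Finally, consider all sums (2) for which $F$ is $L$-Lipschitz, has curl at most $\chi$, and satisfies
$$
\frac1M\sum_i\|(F_i-F)(z)-(F_i-F)(w)\|^2\le\delta^2\|z-w\|^2. \tag{16}
$$
Use variance reduction if $\delta\le\sqrt ML$, and exact evaluations otherwise. Theorem 1 then bounds the number of evaluations of summands, with $\Sigma=0$, $n=M$, and $N$ replaced by
$$
N_*(m)=q(L,m)+M\,q(\bar\ell,m),\qquad\bar\ell=\min\{L,\delta/\sqrt M\}.
$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose that a randomized algorithm makes at most $K$ evaluations of summands. Suppose that it meets one of the guarantees below, in every dimension, on all affine monotone problems of the above class with $h=0$ and $\|z^*\|\le R$.*

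- *If $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ on the $\mu$-strongly monotone problems, where $2\mu\le\bar\ell$ and $\varepsilon\le c_0R^2$, then $K\ge c_0N_*(\mu)\log(R^2/\varepsilon)$.*
- *If $\mathbb E\operatorname{Gap}(\hat z)\le\varepsilon$ for $\mathcal C=\{u:\|u\|\le2R\}$, where $\varepsilon\le c_0\bar\ell R^2$, then $K\ge c_0N_*(\varepsilon/R^2)$.*
- *If $\mathbb E\|F(\hat z)\|^2\le\varepsilon^2$, where $\varepsilon\le c_0\bar\ell R$, then $K\ge c_0N_*(\varepsilon/R)$.*

The proof is in the Appendix. The first two bounds match Theorem 1 up to constants, and the third matches it up to the additive term $M\log(2LR/\varepsilon)$. The choice $M=1$, $\delta=L$ covers exact evaluations of a single operator.

## 3. Conclusion

The optimal rates for minimization and for monotone VIs are the two ends of one family, indexed by the curl. Theorem 1 attains this family for the estimators of [1], and Theorem 2 shows that it is sharp for finite sums. In particular, the known worst-case finite-sum rates cannot be improved when $\chi$ is of order $L$.

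Unlike the method of [1], ours has nested loops and large absolute constants, and it needs an upper bound on $\chi$ to accelerate. We do not know whether a single-loop method that adapts to $\chi$ can attain the same rates.

## Appendix. Proof of Theorem 2

We add a triangular term of small norm to Nesterov's tridiagonal chain [23] and take a direct sum of chains, as in [9]. To handle arbitrary algorithms, we use many copies of the matrix and a random rotation, in the spirit of the block Krylov reduction of [24].

The two terms of $N_*$ are treated separately, since their maximum is at least half their sum. Let $(M',\ell_*)$ be either $(1,L)$ or $(M,\bar\ell)$, and assume $2\mu\le\bar\ell$.

### A.1. One chain

Put $\ell=\ell_*/9$ and $\theta=\sqrt{\min\{1,\chi/\ell\}}$. Let $S$ be the shift $Se_j=e_{j+1}$ on square-summable sequences. Define
$$
A_\infty=\mu I+\ell\Big[2I-S-S^\top-\frac{\theta^2}2(I-S^\top)\big((1+\theta)I-S^\top\big)^{-1}\Big],
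$$
omitting the last term if $\theta=0$.

This is a Toeplitz operator. For $|\zeta|=1$ and $u=1-\zeta$, its symbol is
$$
\lambda=\mu+\ell\Big[|u|^2-\frac{\theta^2}2\cdot\frac u{\theta+u}\Big].
$$
Since $\operatorname{Re}u=|u|^2/2\ge0$, for $\theta>0$ we have
$$
\Big|\frac u{\theta+u}\Big|\le1,\qquad \operatorname{Re}\frac u{\theta+u}=\frac{(1+\theta/2)|u|^2}{|\theta+u|^2}\le\frac{3|u|^2}{2\theta^2}.
$$
Thus $\operatorname{Re}\lambda\ge\mu$, $|\operatorname{Im}\lambda|\le\chi$, and $|\lambda|\le\mu+4.5\ell\le L$.

The leading $k\times k$ section $A_k$ is a compression of multiplication by $\lambda$. It is therefore $\mu$-strongly monotone and $L$-Lipschitz, with curl at most $\chi$. Moreover, $A_k=T_k-\ell S_k$, where $T_k$ is upper triangular and $S_k$ is the truncated shift.

Let $u_0\in(0,1)$ solve
$$
\frac{u_0^2}{1-u_0}+\frac{\theta^2u_0}{2(\theta+u_0)}=\frac\mu\ell ,
$$
and put $\zeta_0=1-u_0$. The first summand gives $u_0^2\le\mu/\ell$. As $\mu/\ell\le4.5$, it also gives $u_0\le0.85$. Considering the cases $u_0\le\theta$ and $u_0>\theta$ separately gives $\theta u_0\le4\mu/\ell$. Consequently $q(\ell_*,\mu)\le40/u_0$, and
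$$
\log(1/\zeta_0)\le3u_0\le\frac{120}{q(\ell_*,\mu)}. \tag{A.1}
$$

The sequence $x=(\zeta_0^{j-1})_{j\ge1}$ satisfies $S^\top x=\zeta_0x$ and $Sx=(x-e_1)/\zeta_0$. Hence $A_\infty x=(\ell/\zeta_0)e_1$. Strong monotonicity shows that the solution of the $k$-th truncated system is within $(L/\mu)\|x_{>k}\|$ of the truncation of $x$.

Put $r=1+\lfloor2K/M'\rfloor$. For large $k$ we can therefore choose a multiple $b$ of $e_1$ such that $x^\circ=A_k^{-1}b$ satisfies
$$
\|x^\circ\|=R,\qquad\|x^\circ_{>r}\|\ge\tfrac12R\zeta_0^r. \tag{A.2}
$$

### A.2. The finite sum

Let $A$ be the direct sum of $M'$ copies of $A_k$. Put
$$
x^*=(x^\circ,\dots,x^\circ)/\sqrt{M'},\qquad b^*=Ax^*.
$$
If $M'=1$, let $A^{(i)}=A$ for all $i$. Otherwise, let $A^{(i)}$ equal $T_k-M\ell S_k$ on block $i$ and $T_k$ on every other block. The mean of the $A^{(i)}$ is $A$, and in the second case
$$
\frac1M\sum_i\|(A^{(i)}-A)x\|^2\le M\ell^2\|x\|^2\le\delta^2\|x\|^2 .
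$$

Let $k'=kM'$, let $e\in\mathbb R^s$ be a unit vector, and let $U:\mathbb R^{k'\times s}\to\mathbb R^{k's}$ be a uniformly random linear isometry for the Frobenius norm. Define
$$
F_i(z)=U\big(A^{(i)}U^{-1}z-b^*e^\top\big).
$$
For every $U$, this problem belongs to the required class, satisfies (16), and has the solution $z^*=U(x^*e^\top)$ of norm $R$.

### A.3. Arbitrary algorithms

Fix the random seed of the algorithm. We reveal $U$ gradually on subspaces of the form
$$
\mathcal K=\{xe^\top+Y:\ \operatorname{supp}x\subseteq\mathcal J,\ \text{all rows of }Y\text{ lie in }V\},
$$
where $V$ is a subspace of $\mathbb R^s$ and $\mathcal J$ consists of an initial segment of each block. Initially $V=\{0\}$ and all segments have length one.

For a query $F_i(z)$, proceed as follows.

1. Reveal $U^{-1}z$. Let $X_\perp$ be its component orthogonal to $\mathcal K$, and add the rows of $X_\perp$ to $V$.
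2. Extend the segment of block $i$ by one coordinate, unless it is already full. If $M'=1$, extend the only segment.
3. Reveal $U$ on the new subspace $\mathcal K$.

The matrix $A^{(i)}U^{-1}z-b^*e^\top$ lies in the new $\mathcal K$. Indeed, $T_k$ is upper triangular, $b^*$ is supported on the first coordinates of the blocks, and left multiplication keeps rows inside $V$. So the revealed data determine the answer, and hence the next query. We apply item 1 to the output $\hat z$ as well.

At each stage, $U$ is conditionally uniform among the isometries that agree with the revealed restriction. Thus $X_\perp$, if nonzero, has a uniform direction in $\mathcal K^\perp$.

Let $e'$ be the projection of $e$ onto $V^\perp$. The space $\mathcal K^\perp$ consists of the matrices $X$ with rows in $V^\perp$ for which $Xe'$ vanishes on $\mathcal J$. Choose an orthonormal basis of $V^\perp$ that begins with $e'/\|e'\|$. In this basis, $X_\perp$ is distributed as a multiple of $[\mathsf g,\mathsf G]$. Here $\mathsf g$ is standard Gaussian outside $\mathcal J$ and zero on $\mathcal J$, and $\mathsf G$ is a standard Gaussian matrix with $k'$ rows and at least $s-k'(K+1)-1$ columns.

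The squared length of the projection of $e'/\|e'\|$ onto the row space of $X_\perp$ is
$$
\mathsf g^\top(\mathsf g\mathsf g^\top+\mathsf G\mathsf G^\top)^{-1}\mathsf g\le\frac{\|\mathsf g\|^2}{\lambda_{\min}(\mathsf G\mathsf G^\top)} .
$$
As $s\to\infty$, this tends to zero in probability, uniformly over the history. Enlarging $V$ multiplies $\|e'\|^2$ by one minus this squared length, and there are at most $K+1$ enlargements. Hence, for large $s$, the final $e'$ satisfies $\|e'\|\ge1/2$ with probability at least $1/2$.

At the end, $U^{-1}\hat z=xe^\top+Y\in\mathcal K$. Applying the matrix $U^{-1}(\hat z-z^*)$ to the unit vector $e'/\|e'\|$ gives
$$
\|\hat z-z^*\|\ge\|e'\|\,\|x-x^*\|.
$$
At least half of the segments have length at most $r$. By (A.2), with probability at least $1/2$,
$$
\|\hat z-z^*\|\ge R\zeta_0^r/6. \tag{A.3}
$$
Averaging over the seed shows that, for some fixed $U$, (A.3) holds with probability at least $1/2$ over the randomness of the algorithm.

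### A.4. The three criteria

If $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$, then (A.1) and (A.3) give
$$
1+\frac{2K}{M'}\ge\frac{q(\ell_*,\mu)}{240}\log\frac{R^2}{72\varepsilon}.
$$
For a sufficiently small $c_0$, this proves the first assertion.

For the other two assertions, suppose that $K\le M'q(\ell_*,\mu)$. Then $r\le3q(\ell_*,\mu)$. By (A.1) and (A.3), $\|\hat z-z^*\|\ge c_2R$ with probability at least $1/2$, where $c_2\in(0,1)$ is absolute.

On this event, strong monotonicity gives $\|F(\hat z)\|\ge c_2\mu R$. Let $u$ be the point of the segment $[z^*,\hat z]$ at distance $c_2R/2$ from $z^*$. Then $u\in\mathcal C$ and
$$
\operatorname{Gap}(\hat z)\ge\langle F(u),\hat z-u\rangle\ge c_2^2\mu R^2/4 .
$$
The gap is nonnegative in all cases, because $z^*\in\mathcal C$.

Choose $\mu=16\varepsilon/(c_2^2R^2)$ for the gap and $\mu=2\varepsilon/(c_2R)$ for the residual. For a sufficiently small $c_0$, the condition $2\mu\le\bar\ell$ holds, and the respective guarantee is violated. Therefore $K>M'q(\ell_*,\mu)$. Changing the second argument of $q$ by a constant factor changes its value by at most a constant factor, so the remaining assertions follow. ∎
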